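# Separating Nearby Graphs via Randomly Initialized ReLU Message Passing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing networks can distinguish the same graphs as the Weisfeiler–Leman test, but for sums of ReLUs it is not known how far apart they place the graphs they distinguish. Davidson and Dym conjectured that a sufficiently wide random ReLU network is lower Hölder in expectation with respect to the tree mover's distance. We prove this conjecture and determine the width and the exponent asymptotically. For $n$-node graphs and fixed depth $K$, the least sufficient width is $(1+o(1))(\log_2 n)^K$, and the best exponent in $L^p$ is $1+(1+o(1))(\log_2 n)^K/p$. Previously, only the lower bound $1+(K+1)/p$ on the exponent was known. At every depth $K\ge\log_2 n$ the best exponent is $1+\Theta(n)/p$, and width one suffices once $K\ge 2n$. The fixed-depth results also hold for adaptive ReLU aggregation, which confirms a second conjecture of the same authors.

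## 1 Introduction

A message passing neural network (MPNN) repeatedly updates the state of each node from the states of its neighbors. Its ability to distinguish graphs is bounded by the Weisfeiler–Leman (WL) test, and suitable networks attain this bound [12, 15]. However, two embeddings may differ by an amount too small to use. Bounding their distance from below in terms of a distance between the graphs is listed among the main challenges in the theory of graph learning [13].

Davidson and Dym [7] made the question precise for random weights. A random embedding $f$ is *$\alpha$ lower Hölder in expectation* if, for some $c>0$ and all graphs $G,G'$,
$$\mathbb E\,\|f(G)-f(G')\|^p\ \ge\ c\,\mathrm{TMD}(G,G')^{\alpha p},$$
where $p\geq1$ and TMD is the tree mover's distance [6]. They proved that sorting-based aggregation achieves $\alpha=1$. For the more common aggregation by sums of ReLUs, they showed that width one can fail for every $\alpha$. They also showed that depth $K$ forces $\alpha\ge 1+(K+1)/p$, on graphs large enough to contain their examples. They conjectured that some width depending on the graph size and the feature dimension gives a finite exponent, and that their adaptive ReLU variant behaves similarly in the worst case.

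This paper settles both conjectures. At fixed depth, the width threshold and the exponent are governed by the same number, $(1+o(1))(\log_2 n)^K$. The exponent therefore grows exponentially with the depth, until it saturates at order $n$.

The analysis builds on two ideas that Li and Liang [11] introduced for training overparameterized networks. First, under a small perturbation most ReLUs keep their activation pattern, so the network is coupled with a linear pseudo network. Second, a random hyperplane has a fair chance of passing near one point while avoiding the points that could cancel it, and the resulting kink cannot be hidden by the remaining linear terms. We apply the first idea to perturbations of the node features, which gives our lower bounds. The second, combined with a recursive halving argument, gives the matching upper bounds.

## 2 Related Work

**Expressivity of message passing.** The equivalence with the WL test is due to [12, 15]. For discrete initial labels, ReLU networks of polylogarithmic size simulate the test [1]. Analytic nonpolynomial activations allow very small states [2, 4], whereas piecewise polynomial networks of bounded size have blind spots [2, 9]. These results concern exact separation. They do not give Hölder bounds for continuous features.

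**Quantitative separation.** MPNNs are upper Lipschitz with respect to TMD [6], and their outputs determine the topology of related WL metrics [3]. Lower Lipschitz bounds are known for sorting-based networks [7, 14]. The closest work is [7], which also finds the exact exponent $1+1/p$ for a single ReLU sum over a multiset. As observed there, this bound does not compose across layers, because a later layer may need many pairs of nodes to be separated at once.

**Techniques.** Lemmas 5.1 and 5.2 adapt the coupling lemma and the geometry of ReLU lemma of [11]. Isolating one member of a family by repeated halving is the classical argument for witness sets [10]. Our hard graphs combine the $\pm\varepsilon$ multisets of [7] with the parity gadgets of [5]. Chains of such gadgets are a known way to force many WL rounds [8].

## 3 Problem Setup

Graphs are simple and undirected, with at most $n$ nodes. Each node $v$ has a neighborhood $\mathcal N(v)$ and a feature $x_v$ in a compact set $\Omega\subset\mathbb R^d$.

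A *ReLU neuron* maps a multiset $Y$ of vectors to
$$F(Y;a,b)=\sum_{y\in Y}\mathrm{ReLU}(\langle a,y\rangle-b).$$
Let $z_-$ and $z_+$ be the minimum and maximum of $\langle a,y\rangle$ over $Y$. An *adaptive neuron* [7] outputs
$$\Big(|Y|,\ z_-,\ z_+,\ \tfrac1{|Y|}F\big(Y;a,(1-\theta)z_-+\theta z_+\big)\Big),$$
and outputs zero if $Y$ is empty.

A network of depth $K\ge1$ and width $W\ge 1$ starts from $h_v^0=x_v$. Layer $k\in[K]$ applies $W$ neurons to the multiset $\{h_u^{k-1}:u\in\mathcal N(v)\}$, collects their outputs in $g_v^k$, and sets
$$h_v^k=\Psi_k(h_v^{k-1},g_v^k).$$
The output $f(G)$ consists of $W$ further neurons, forming layer $K+1$, applied to the multiset of all final states. The network is called ReluMPNN or AdaptMPNN according to its type of neuron.

**Assumptions about the network.** All parameters are independent.

- **(A1)** (Random neurons) Each $a$ is uniform on the unit sphere. In layer $k$, each $b$ is uniform on $[-B_k,B_k]$, or each $\theta$ is uniform on $[0,1]$.
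- **(A2)** (Linear update) $\Psi_k$ is a random linear map of bounded norm, and $\Pr[\Psi_k\xi=0]=0$ for every $\xi\ne0$.
- **(A3)** (Bias range) $B_k>H_{k-1}$, where $H_{k-1}$ bounds $\|h_v^{k-1}\|$ for all graphs and parameters.

Assumption (A2) covers concatenation and the linear update of [7], with rows drawn from the sphere. The states may have any dimension, including one. Assumption (A3) is the condition used for multisets in [7], imposed at every layer. Some such condition is needed, since otherwise the neurons may be affine on all inputs. AdaptMPNN has no bias range, and for its analysis we set $B_k=H_{k-1}+1$.

**The metric.** The WL colors are $\chi_0(v)=x_v$ and $\chi_k(v)=(\chi_{k-1}(v),\text{ multiset of }\chi_{k-1}\text{ on }\mathcal N(v))$. Two graphs are *distinguishable* if their multisets of $\chi_K$-colors differ. For fixed parameters, $h_v^k$ depends only on $\chi_k(v)$.

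A blank node has no neighbors and a fixed feature $x_\varnothing\notin\Omega$. Define
$$D_0(u,v)=\|x_u-x_v\|,\qquad D_k(u,v)=\|x_u-x_v\|+\mathrm{OT}_{k-1}(\mathcal N(u),\mathcal N(v)).$$
Here $\mathrm{OT}_k$ pads both sets with blanks to size $n$ and takes the least total $D_k$-cost of a perfect matching. Then $\mathrm{TMD}(G,G')=\mathrm{OT}_K(V(G),V(G'))$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $n,K,W,p,\Omega,x_\varnothing$ and the parameter distributions, but not on the graphs or on the scales $\delta,\tau,\varepsilon$. We use three facts.

- **(F1)** TMD is a bounded pseudometric, and it is positive exactly on distinguishable pairs [6, 7].
- **(F2)** If every feature of a graph moves by at most $\eta$, the graph moves by at most $C\eta$ in TMD. For all parameters, every state and the output also move by at most $C\eta$.
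- **(F3)** If $\mathrm{TMD}(G,G')>0$, it is at least the smallest nonzero distance among $x_\varnothing$ and the features of $G,G'$.

Fact (F2) follows from the identity matching and from the Lipschitz continuity of each layer. Fact (F3) holds because TMD is a sum of such distances.

## 4 Main Results

Let
$$N=\min\big\{2n,\ (\lfloor\log_2 n\rfloor+3)^K\big\}.$$

**Theorem 4.1.** *Consider ReluMPNN or AdaptMPNN under (A1)–(A3), with $W\ge N$ or $K\ge 2n$. Then for all graphs $G,G'$,*
$$\Pr\big[\|f(G)-f(G')\|\ge c\,\mathrm{TMD}(G,G')\big]\ \ge\ c\,\mathrm{TMD}(G,G')^{N}.$$
*In particular, $f$ is $(1+N/p)$ lower Hölder in expectation.*

Thus width $2n$ suffices for every depth and every feature dimension, which proves the first conjecture of [7].

For the converse, assume that $\Omega$ contains a segment of positive length. Say that the network has *hard pairs of order $R$* if for every small $\varepsilon>0$ there are graphs $G,G'$ with
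$$\mathrm{TMD}(G,G')\ge\varepsilon,\qquad \|f(G)-f(G')\|\le C\varepsilon\ \text{ always},\qquad \Pr[f(G)\ne f(G')]\le C\varepsilon^{R}.$$
Such pairs satisfy $\mathbb E\|f(G)-f(G')\|^p\le C\varepsilon^{p+R}$, so they force $\alpha\ge1+R/p$.

**Theorem 4.2.** *Let $r\ge2$ and $1\le j\le K$ be integers with $n\ge 2^{r+2}r^{j-1}+2r(K-j)$. Then ReluMPNN and AdaptMPNN of any width have hard pairs of order $r^j$. If $W<r^j$, these pairs have equal outputs for every choice of the parameters.*

**Theorem 4.3.** *Let $m\ge3$ be an integer with $n\ge6m+4$ and $K\ge2m$. Then ReluMPNN of any width has hard pairs of order $m-2$.*

Let $W^*$ be the least width at which the network is lower Hölder in expectation with some exponent. Let $\alpha^*$ be the infimum of the valid exponents at any width covered by Theorem 4.1.

**Corollary 4.4.** *Assume (A1)–(A3) and that $\Omega$ contains a segment. As $n\to\infty$, ReluMPNN satisfies the following.*

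| Depth | $W^*$ | $p(\alpha^*-1)$ |
|---|---|---|
| $K$ fixed | $(1+o(1))(\log_2n)^K$ | $(1+o(1))(\log_2n)^K$ |
| $1\le K<\log_2 n$ | $\min\{n,(\log_2n)^K\}^{1+o(1)}$ | $\min\{n,(\log_2n)^K\}^{1+o(1)}$ |
| $\log_2n\le K\le n/8$ | $\Theta(n)$ | $\Theta(n)$ |
| $n/8<K<2n$ | at most $2n$ | $\Theta(n)$ |
| $K\ge2n$ | $1$ | $\Theta(n)$ |

*The first three rows, and all the upper bounds, also hold for AdaptMPNN.*

## 5 Intuition and Proof Sketch for A Simplified Case

Two questions determine the exponent: how likely is a neuron to detect a small difference, and how many neurons must do so together?

Suppose that the states form clusters of radius $\varepsilon$. A neuron whose hyperplane misses every cluster is affine on each one. It then gives the same sum on $\{t-\varepsilon,t+\varepsilon\}$ and on $\{t-2\varepsilon,t+2\varepsilon\}$. The following lemma says that this is the typical situation.

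**Lemma 5.1 (Coupling).** *Fix at most $n$ balls of radius $\eta$ in the input space of layer $k$. With probability at least $1-Wn\eta/B_k$, every ReLU neuron of that layer has constant activation on each ball.*

Each useful neuron therefore costs a factor of about $\varepsilon$ in probability. A parity of $r$ bits can be built from $2^r$ nodes, and it is invisible unless all $r$ bits are detected. Nesting $K$ parities with $r\approx\log_2n$ forces about $(\log_2n)^K$ useful neurons. The main work is to show that this many always suffice.

### 5.1 A Simplified Case: Separated Features

We first add an assumption, for some $\delta\in(0,1]$.

- **(S)** (Separated features) $G$ and $G'$ are distinguishable, and any two of their features are equal or at distance at least $\delta$.

**Proposition 5.1.1.** *Under (S) and the hypotheses of Theorem 4.1, $\Pr[\|f(G)-f(G')\|\ge c\delta]\ge c\delta^N$.*

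Fix a layer $k$ and its inputs $(y_j)_{j\in T}$, where $|T|\le2n$ and $\|y_j\|\le H_{k-1}$. Different indices may carry the same point. A *count vector* $\nu\in\mathbb Z_{\ge0}^T$ has total at most $n$ and describes a multiset of inputs. Write
$$F_\nu(a,b)=\sum_{j\in T}\nu(j)\,\mathrm{ReLU}(\langle a,y_j\rangle-b).$$
A *task* $(\nu,Q)$ consists of a count vector and a set of at most $2n$ count vectors. It is *$\tau$-feasible* if, with probability at least $2^{-4n}$ over $a$, some $b\in[-B_k,B_k]$ satisfies
$$|F_\nu(a,b)-F_{\nu'}(a,b)|\ge\tau\quad\text{for all }\nu'\in Q.$$

**Lemma 5.2 (The geometry of ReLU).** *There is a constant $\gamma\in(0,1)$ with the following property. Let $t\in U\subseteq T$ and $\tau\in(0,1]$, with $\|y_j-y_t\|\ge\tau$ for all $j\in U\setminus\{t\}$. Suppose that each $\nu'\in Q$ agrees with $\nu$ outside $U$ and differs from it at $t$. Then $Q=Q_+\cup Q_-$, where both tasks $(\nu,Q_\pm)$ are $\gamma\tau$-feasible, even with probability $2^{-2n}$ in place of $2^{-4n}$.*

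So two neurons, one on each side of the kink at $y_t$, detect every difference in the multiplicity of $t$. The other points of $U$ may collide with each other arbitrarily.

To use this, we show that every set of colors has *some* member that is cheap to isolate from the rest. Among the neighbor colors whose multiplicity varies over the set, isolate one recursively. Its multiplicity divides the set, and we keep the smallest part. After at most $\log_2(2n)$ divisions one color remains. The cost is multiplied by about $\log_2 n$ per layer, and the whole plan is fixed before any weights are drawn.

Appendix A gives the details. Appendix B removes (S) by rounding the features at a well-chosen scale, and Appendix C proves the lower bounds.

## 6 Discussion of Insights from the Analysis

**Width versus depth.** Extra layers can replace width, because distinctions can be made one at a time and stored. Neither resource removes the cost in probability. For $K\ge\log_2n$, the exponent of ReluMPNN has order $n/p$ however wide the network is.

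**Beyond random weights.** The width bound in Theorem 4.2 allows the parameters to depend on the two graphs, so it also applies to trained networks. Its proof places no restriction on the later layers. Any sum of piecewise linear messages in the first layer needs at least $r^j$ breakpoints along the segment to separate our pair.

**Choice of aggregation.** Adapting the bias to the range of each multiset leaves even the leading constant unchanged at fixed depth. Sorting has exponent one [7], so its advantage over both ReLU variants is unbounded already for $K=1$.

## 7 Conclusion

Random ReLU message passing networks of sufficient width are lower Hölder in expectation. Their exponent counts how many neurons must simultaneously pass near the data. We have not optimized the constant $c$, which our proof makes very small as $n$ grows. Its true order remains open, as does the decline of $W^*$ from $\Theta(n)$ to one between depths $n/8$ and $2n$.

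## References

[1] A. Aamand, J. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.

[2] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[3] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.

[4] C. Bravo, A. Kozachinskiy, C. Rojas. On dimensionality of feature vectors in MPNNs. ICML, 2024.

[5] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[6] C.-Y. Chuang, S. Jegelka. Tree mover's distance: Bridging graph metrics and stability of graph neural networks. NeurIPS, 2022.

[7] Y. Davidson, N. Dym. On the Hölder stability of multiset and graph neural networks. ICLR, 2025. arXiv:2406.06984.

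[8] M. Fürer. Weisfeiler-Lehman refinement requires at least a linear number of iterations. ICALP, 2001.

[9] S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv preprint, 2023.

[10] E. Kushilevitz, N. Linial, Y. Rabinovich, M. Saks. Witness sets for families of binary vectors. J. Combin. Theory Ser. A, 1996.

[11] Y. Li, Y. Liang. Learning overparameterized neural networks via stochastic gradient descent on structured data. NeurIPS, 2018.

[12] C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.

[13] C. Morris et al. Position: Future directions in the theory of graph machine learning. ICML, 2024.

[14] Y. Sverdlov, Y. Davidson, N. Dym, T. Amir. FSW-GNN: A bi-Lipschitz WL-equivalent graph neural network. arXiv preprint, 2024.

[15] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

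## A Proofs for the Simplified Case

We work in the disjoint union of $G$ and $G'$, which has at most $2n$ nodes. We first analyze single neurons, and then prove the two bounds that make up $N$. Two technical lemmas are deferred to Section A.4.

### A.1 Isolated Point $\Longrightarrow$ Separating Neurons

*Proof of Lemma 5.2.* Choose $\gamma_0\in(0,1]$ so that, in every layer, $\gamma_0\le B_k-H_{k-1}$ and $\Pr[|\langle a,e\rangle|<\gamma_0]\le1/(4n)$ for unit vectors $e$. With probability at least $1/2$,
$$|\langle a,y_j-y_t\rangle|\ge\gamma_0\tau\quad\text{for all }j\in U\setminus\{t\}.\tag{1}$$
The set $\{j\in U:\langle a,y_j\rangle>\langle a,y_t\rangle\}$ takes at most $2^{2n-1}$ values. Hence there is a set $A$ of directions, of probability at least $2^{-2n}$, on which (1) holds and this set equals a fixed $S$.

For $\nu'\in Q$ put $\mu=\nu-\nu'$, which is supported on $U$. Place $\nu'$ in $Q_+$ if $\mu(S)\ne0$, and in $Q_-$ otherwise.

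Fix $a\in A$ and let $z=\langle a,y_t\rangle$. By (1), the function $b\mapsto F_\nu(a,b)-F_{\nu'}(a,b)$ is affine on each of
$$I_+=(z,z+\gamma_0\tau),\qquad I_-=(z-\gamma_0\tau,z).$$
Its slopes there are $-\mu(S)$ and $-\mu(S)-\mu(t)$ respectively. Both intervals lie in $[-B_k,B_k]$.

For $\nu'\in Q_\pm$, the slope on $I_\pm$ is a nonzero integer. The absolute value of the function is therefore below $\gamma_0\tau/(8n)$ on a subset of $I_\pm$ of length at most $\gamma_0\tau/(4n)$. Since $|Q|\le2n$, these subsets cover at most half of $I_\pm$. Any remaining $b$ works, with $\gamma=\gamma_0/(8n)$. ∎

**Lemma A.1.** *Let $(\nu,Q)$ be $\tau$-feasible, with $\tau\le1$. With probability at least $c\tau$, a random neuron of either type has the following property: for every $\nu'\in Q$, some coordinate of its output differs by at least $\tau/(6n)$ between $\nu$ and $\nu'$.*

We say that such a neuron *completes* the task.

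*Proof.* Fix $a$ and $b$ as in the definition of feasibility. It suffices to find a set of second parameters of probability at least $c\tau$.

For a ReLU neuron, $F_\nu-F_{\nu'}$ is $2n$-Lipschitz in the bias. So every bias within $\tau/(4n)$ of $b$ works.

For an adaptive neuron, the first coordinate handles every $\nu'$ whose total differs from that of $\nu$. If $\nu=0$, this covers all of $Q$. Otherwise let $[z_-,z_+]$ be the range of the projections of $\nu$. Let $b_0$ be its point nearest to $b$, and write $b_0=(1-\theta_0)z_-+\theta_0z_+$ with $\theta_0\in[0,1]$.

Take $\nu'\in Q$ with the same total as $\nu$. Let $\eta$ be the $\ell_\infty$ distance between the two outputs at $(a,\theta_0)$. The two thresholds differ by at most $\eta$, so
$$|F_\nu(a,b_0)-F_{\nu'}(a,b_0)|\le2n\eta.$$
All projections of $\nu'$ lie in $[z_--\eta,z_++\eta]$. Moving the bias from $b_0$ to $b$ changes each term of $F_\nu$ by exactly $\max\{b_0-b,0\}$. It changes each term of $F_{\nu'}$ by the same amount up to an error $\eta$. Hence $\tau\le3n\eta$.

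The difference of the outputs is $4B_k$-Lipschitz in $\theta$. So every $\theta\in[0,1]$ within $\tau/(24nB_k)$ of $\theta_0$ works for all of $Q$. ∎

**Lemma A.2.** *Let $P\subseteq T$ and $\tau\in(0,1]$, with $\|y_i-y_j\|\ge\tau$ whenever $i\in P$ and $j\notin P$. If $\nu(P)\ne\nu'(P)$, then $(\nu,\{\nu'\})$ is $c\tau$-feasible.*

*Proof.* Round the inputs by Lemma A.5 with $\kappa=\gamma/(4n)$, obtaining a scale $\tau'\in[c\tau,\tau]$. Merge indices that are rounded to the same point. Their original points are within $2\kappa\tau'<\tau$, so they lie on the same side of $P$. The merged count vectors therefore differ at some point, which is at distance at least $\tau'$ from all other rounded points.

By Lemma 5.2 with $|Q|=1$, the rounded task is $\gamma\tau'$-feasible. Undoing the rounding changes $F_\nu-F_{\nu'}$ by at most $2n\kappa\tau'=\gamma\tau'/2$. ∎

### A.2 Separation by Halving

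Let $L=\lfloor\log_2(2n)\rfloor$, so that $L+2=\lfloor\log_2n\rfloor+3$.

**Lemma A.3.** *Under (S), if $W\ge(L+2)^K$, then $\Pr[\|f(G)-f(G')\|\ge c\delta]\ge c\delta^{(L+2)^K}$.*

*Proof.* Call the values of $\chi_k$ on the two graphs the level-$k$ colors, and write $h^k(s)$ for the state of color $s$. For $k\ge1$, a color $s$ is a pair $(s^-,\nu_s)$. Here $s^-$ is its previous color, and $\nu_s$ is a count vector on the level-$(k-1)$ colors.

*Step 1: a split in the first layer.* Let $R$ consist of at least two level-1 colors with a common previous color. We claim that there is a nonempty $R'\subset R$ with $|R'|\le|R|/2$ such that
$$(\nu_s,\{\nu_{s'}:s'\in R\setminus R'\})\ \text{ is }c\delta\text{-feasible for every }s\in R'.\tag{2}$$

Two colors in $R$ have different count vectors. By (S) and Lemma 5.2, with probability at least $2^{-2n}$ over $a$, some $b$ separates their values of $F$ by $\gamma\delta$. The values $F_{\nu_s}(a,b)$ for $s\in R$ then have a gap of length at least $\gamma\delta/(2n)$. This gap divides $R$ into two nonempty parts. There are at most $2^{2n}$ divisions, so one of them occurs for a set of directions of probability at least $2^{-4n}$. Its smaller part satisfies (2). The inputs of the first layer are deterministic, and hence so is $R'$.

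*Step 2: a deterministic plan.* By induction on $k$, we assign to every nonempty set $R$ of level-$k$ colors a member $s(R)$ and a list of *children*, which are sets of level-$(k-1)$ colors. For $k=0$, choose any member and no children.

For $k\ge1$, the first child is $P=\{s^-:s\in R\}$. Put $R_0=\{s\in R:s^-=s(P)\}$. While $|R_i|\ge2$, define $R_{i+1}$ as follows.

- If $k=1$, take the subset given by Step 1.
- If $k\ge2$, let $U_i$ be the set of level-$(k-1)$ colors $t$ for which $s\mapsto\nu_s(t)$ is not constant on $R_i$. It is nonempty, because the members of $R_i$ share their previous color. Make $U_i$ a child. Let $R_{i+1}$ be a smallest nonempty level set of $s\mapsto\nu_s(s(U_i))$ on $R_i$.

In both cases $1\le|R_{i+1}|\le|R_i|/2$. After at most $L$ steps one color remains, and this is $s(R)$.

Let $R^*$ be the set of level-$K$ colors whose multiplicities in $G$ and $G'$ differ. It is nonempty by (S). The *plan* consists of $R^*$ and all its descendants. It contains at most $(L+1)^{K-k}$ sets at level $k$.

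*Step 3: carrying out the plan.* Let $E_k$ be the event that, for every level-$k$ set $R$ of the plan,
$$\|h^k(s(R))-h^k(s')\|\ge c_k\delta\quad\text{for all }s'\in R\setminus\{s(R)\}.$$
The constants $c_k\in(0,1]$ are chosen inductively. With $c_0=1$, the event $E_0$ holds by (S).

Fix the first $k-1$ layers so that $E_{k-1}$ holds. Take a level-$k$ set $R$ of the plan and write $s=s(R)$. For $s'\in R\setminus R_0$, the previous states of $s$ and $s'$ are $c_{k-1}\delta$ apart, because $P$ is a child of $R$.

Every other $s'\neq s$ lies in some $R_i\setminus R_{i+1}$. If $k=1$, each such set is covered by one $c\delta$-feasible task, by (2). If $k\ge2$, then $\nu_{s'}$ agrees with $\nu_s$ outside $U_i$ and differs from it at $s(U_i)$. Since $U_i$ is a child, $E_{k-1}$ and Lemma 5.2 cover $R_i\setminus R_{i+1}$ by two $c\delta$-feasible tasks.

Layer $k$ therefore has at most $n_k$ tasks, where
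$$n_1=L(L+1)^{K-1},\qquad n_k=2L(L+1)^{K-k}\quad(2\le k\le K).$$
These numbers satisfy
$$1+\sum_{k=1}^Kn_k=(L+2)(L+1)^{K-1}-1\le(L+2)^K\le W.\tag{3}$$

Assign a different neuron to each task. By independence and Lemma A.1, all tasks are completed with probability at least $c\delta^{n_k}$. In that case, the vector $(h^{k-1},g^k)$ of $s(R)$ is $c\delta$ away from that of every other member of $R$, for all level-$k$ sets $R$ of the plan. By Lemma A.6, with probability at least $1/2$ the map $\Psi_k$ shrinks none of these distances by more than a constant factor. So for a suitable $c_k$,
$$\Pr[E_k]\ge c\,\delta^{n_k}\Pr[E_{k-1}].$$

*Step 4: the readout.* The color counts of $G$ and $G'$ agree outside $R^*$ and differ at $s(R^*)$. On $E_K$, Lemmas 5.2 and A.1 show that the first readout neuron separates the graphs by $c\delta$ with probability at least $c\delta$. Multiplying the probabilities and using (3) and $\delta\le1$ proves the lemma. ∎

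### A.3 Separation by Refinement

**Lemma A.4.** *Under (S), if $W\ge2n$ or $K\ge2n$, then $\Pr[\|f(G)-f(G')\|\ge c\delta]\ge c\delta^{2n}$.*

*Proof.* We construct deterministic partitions $\mathcal P_0,\dots,\mathcal P_K$ of the nodes, each refining the previous one. We also construct events $E_k$, determined by the first $k$ layers, with two properties:

- $\Pr[E_k]\ge c\,\delta^{|\mathcal P_k|-1}$;
- on $E_k$, nodes in different blocks of $\mathcal P_k$ have states $h^k$ at least $c\delta$ apart.

Let $\mathcal P_0$ be the partition by features, and let $E_0$ be the sure event. At layer $k$, start from $\mathcal Q=\mathcal P_{k-1}$ and $E=E_{k-1}$. Repeat the following step as long as the layer has an unused neuron and some block of $\mathcal Q$ contains nodes $u,v$ with different numbers of neighbors in a block of $\mathcal P_{k-1}$.

On $E$, Lemma A.2 makes the task of separating the neighborhoods of $u$ and $v$ $c\delta$-feasible. An unused neuron completes it with conditional probability at least $c\delta$. One of its output coordinates then has a gap of length $c\delta$ on the block of $u$ and $v$, which divides that block into two nonempty parts. Among the at most $2^{2n}$ divisions, fix a most likely one. Refine $\mathcal Q$ by it, and restrict $E$ to the outcomes in which the neuron produces such a gap. This step adds one block and multiplies $\Pr[E]$ by at least $c\delta$.

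When the repetition ends, put $\mathcal P_k=\mathcal Q$. Obtain $E_k$ by intersecting $E$ with the event of Lemma A.6 for all differences of the vectors $(h_v^{k-1},g_v^k)$. Both properties follow. At most $2n-1$ steps occur over all layers.

We claim that $\chi_K$ is constant on each block of $\mathcal P_K$.

If $W\ge2n$, no layer runs out of neurons. So nodes in one block of $\mathcal P_k$ have equal numbers of neighbors in every block of $\mathcal P_{k-1}$, and the claim follows by induction on $k$.

If $K\ge2n$, some layer $k$ performs no step. Then nodes in one block of $\mathcal P_{k-1}$ have equal numbers of neighbors in every block of that same partition. By induction on $j$, every $\chi_j$ is constant on its blocks, and the claim follows.

Since the graphs are distinguishable, some block of $\mathcal P_K$ contains different numbers of nodes from $G$ and $G'$. On $E_K$, Lemmas A.2 and A.1 give a readout difference of $c\delta$ with probability at least $c\delta$. Finally, $|\mathcal P_K|\le2n$. ∎

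*Proof of Proposition 5.1.1.* If $N=2n$, apply Lemma A.4. Otherwise $3^K\le N<2n$, so $K<2n$. The hypothesis then gives $W\ge N=(L+2)^K$, and Lemma A.3 applies. ∎

### A.4 Technical Lemmas

**Lemma A.5 (Rounding).** *Take at most $2n$ points $y_j$, a scale $\tau>0$ and $\kappa\in(0,1/2)$. There are $\tau'\in[\kappa^{2n^2}\tau,\tau]$ and points $\hat y_j$, chosen among the given ones, such that $\|\hat y_j-y_j\|\le\kappa\tau'$ and any two distinct $\hat y_j$ are at distance at least $\tau'$.*

*Proof.* There are fewer than $2n^2$ pairwise distances. So one of the disjoint intervals $[\kappa^{i+1}\tau,\kappa^i\tau)$ with $0\le i<2n^2$ contains none of them. Put $\tau'=\kappa^i\tau$. Since $2\kappa\tau'<\tau'$, being at distance less than $\kappa\tau'$ is an equivalence relation. Replace each point by a representative of its class. ∎

**Lemma A.6.** *For any fixed list of at most $4n^2$ vectors, with probability at least $1/2$ every vector $\xi$ in the list satisfies $\|\Psi_k\xi\|\ge c\|\xi\|$. The constant does not depend on the list.*

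*Proof.* By (A2), each unit vector $\xi$ has a number $t_\xi>0$ with $\Pr[\|\Psi_k\xi\|<2t_\xi]\le1/(8n^2)$. As $\|\Psi_k\|$ is bounded, $\Pr[\|\Psi_k\xi'\|<t_\xi]\le1/(8n^2)$ for all $\xi'$ in a neighborhood of $\xi$. Cover the unit sphere by finitely many such neighborhoods, let $c$ be the least of their numbers $t_\xi$, and take a union bound. ∎

## B Proof for the General Case

*Proof of Theorem 4.1.* Let $D=\mathrm{TMD}(G,G')$, which we may assume positive. Let $c_*$ be the constant of Proposition 5.1.1 and $C_*$ the constant of (F2). Fix $\kappa\in(0,1/2)$ with $2C_*\kappa\le\min\{1,c_*\}/2$.

Apply Lemma A.5 to the features of both graphs, with $\tau=\min\{1,D\}$. This gives a scale $\delta\le\min\{1,D\}$ and graphs $\hat G,\hat G'$ with features in $\Omega$. Since TMD is bounded, $\delta\ge cD$. By (F2),
$$\mathrm{TMD}(\hat G,\hat G')\ge D-2C_*\kappa\delta>0.$$
So $\hat G,\hat G'$ satisfy (S), by (F1). With probability at least $c_*\delta^N$, Proposition 5.1.1 and (F2) give
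$$\|f(G)-f(G')\|\ge c_*\delta-2C_*\kappa\delta\ge c_*\delta/2.$$
This is the first assertion. It implies $\mathbb E\|f(G)-f(G')\|^p\ge cD^{p+N}$. ∎

## C Proofs of the Lower Bounds

We identify a segment in $\Omega$ isometrically with $[0,\ell]$ and place all features on it.

### C.1 Coupling

*Proof of Lemma 5.1.* A neuron changes its activation on a ball with center $y$ only if $|b-\langle a,y\rangle|\le\eta$. Given $a$, this has probability at most $\eta/B_k$. Sum over the neurons and the balls. ∎

### C.2 A Tree of Parities

*Proof of Theorem 4.2.* Form a rooted tree whose root has $r$ branches. Each branch consists of $K-j$ vertices with one child, followed by a complete $r$-ary tree of height $j-1$. There are $R=r^j$ leaves, all at depth $K$. Leaves have height $0$ and the root has height $K$.

Choose distinct points in $(0,\ell)$: a point $x_*$, and a point $t_\lambda$ for each leaf $\lambda$. Take $\varepsilon$ so small that the intervals $I_\lambda=[t_\lambda-2\varepsilon,t_\lambda+2\varepsilon]$ and the points $0,\ell,x_*,x_\varnothing$ are pairwise at least $\varepsilon$ apart.

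Each tree vertex $w$ receives a group of graph nodes $A_w=A_w^0\cup A_w^1$, with two halves of equal size. These nodes inherit the height of $w$.

- For a leaf $\lambda$, the half $A_\lambda^0$ has two nodes with features $t_\lambda\pm2\varepsilon$. The half $A_\lambda^1$ has two nodes with features $t_\lambda\pm\varepsilon$.
- If $w$ has children $w_1,\dots,w_e$, then $A_w$ has a node $(w,\sigma)$ with feature $x_*$ for each $\sigma\in\{0,1\}^e$. This node is joined to all of $A_{w_i}^{\sigma_i}$ for every $i$. It belongs to $A_w^\beta$, where $\beta$ is the parity of $\sigma$.
- Two *anchors* of height $0$, with features $0$ and $\ell$, are joined to all nodes of height $1$.

Obtain $G$ by deleting $A_{\rm root}^1$, and $G'$ by deleting $A_{\rm root}^0$. There are at most $2r^{j-1}$ tree vertices with $r$ children. So each graph has at most
$$2+4r^j+\big(2^{r+1}r^{j-1}-2^{r-1}\big)+2r(K-j)\ \le\ 2^{r+2}r^{j-1}+2r(K-j)\ \le\ n$$
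nodes.

*(a) If $w$ has height greater than $k$, all nodes of $A_w$ in both graphs have the same $\chi_k$.*

For $k=0$ their features agree. For $k\ge1$, each of them is adjacent to half of every child group. Its number of neighbors in the parent group, if there is one, is also fixed. This number is $2^{e-1}$ for a nonroot parent with $e$ children, and $2^{r-2}$ for the root. All these groups have height greater than $k-1$, so induction applies.

*(b) Each node outside the root group has the same $\chi_k$ in $G$ and $G'$, for every $k\le K$.*

It has the same nonroot neighbors and the same number of root neighbors in both graphs. The root neighbors share their $\chi_{k-1}$ by (a). The claim follows by induction.

*(c) Suppose that $v$ has height $k$, that $v'$ has height at least $k$, and that $\chi_k(v)=\chi_k(v')$. Then they are copies of the same node, whichever graphs they lie in.*

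For $k=0$, the features identify the node. For $k\ge1$, write $v=(w,\sigma)$ and choose a neighbor $u_i\in A_{w_i}^{\sigma_i}$ for each $i$. Some neighbor of $v'$ has the same $\chi_{k-1}$ as $u_i$. That neighbor has height at least $k-1$, so by induction it is a copy of $u_i$. Hence $v'$ lies in $A_w$ and its $i$-th bit is $\sigma_i$.

By (b) the nonroot color counts of the two graphs agree, and by (c) their root colors are disjoint. So the graphs are distinguishable, and (F1) and (F3) give $\mathrm{TMD}(G,G')\ge\varepsilon$.

Because of the anchors, an adaptive neuron of the first layer uses a single threshold at all nodes of height $1$. Say that a first-layer neuron of either type *cuts* $\lambda$ if its threshold lies strictly between the projections of the endpoints of $I_\lambda$.

*(d) If some leaf $\lambda$ is cut by no neuron, then $f(G)=f(G')$.*

Let $w^k$ be the ancestor of $\lambda$ at height $k$. Flipping the bit that points toward $\lambda$ is a bijection from $A_{w^k}^0$ to $A_{w^k}^1$. We show that it preserves $h^k$. By (b), nonroot states can be compared across the two graphs. By (a), the two nodes have the same previous state, and they see the same multiset of states in the parent group. Their other neighbors coincide, except that $A_{w^{k-1}}^0$ is exchanged with $A_{w^{k-1}}^1$.

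For $k=1$, each ReLU is affine on $I_\lambda$, so the two halves contribute equal sums. The sizes and the extreme projections also agree. For $k\ge2$, the two halves carry the same multiset of states $h^{k-1}$ by induction. Taking $k=K$ and using (b), the two graphs have the same multiset of final states. This proves (d).

The intervals $I_\lambda$ are disjoint and collinear, so a neuron cuts at most one leaf. If $W<R$, then (d) applies for all parameters. In general, a neuron cuts a given leaf with probability at most $2\varepsilon/B_1$ in the ReLU case, and at most $4\varepsilon/\ell$ in the adaptive case. A union bound over injections from leaves to neurons gives
$$\Pr[f(G)\ne f(G')]\le(CW\varepsilon)^R.$$
Finally, the proof of (d) also applies at $\varepsilon=0$, where no leaf is cut. By (F2), $\|f(G)-f(G')\|\le C\varepsilon$ always. ∎

### C.3 A Chain of Parities

*Proof of Theorem 4.3.* Both graphs have the node groups
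$$X_i=\{(i,0),(i,1)\}\quad(1\le i\le m+2),$$
$$M_j=\{(j;\sigma_j,\sigma_{j+1},\sigma_{j+2}):\ \sigma\in\{0,1\}^3\text{ of even parity}\}\quad(1\le j\le m).$$
A node of $M_j$ is joined to $(i,\sigma_i)$ for $i=j,j+1,j+2$. There are $6m+4$ nodes. We call $\beta$ the bit $i$ of the node $(i,\beta)$, and $\sigma_i$ the bit $i$ of a node of $M_j$. On $M_j$, any two bits take each of their four joint values exactly once.

Give each group its own base feature in $(0,\ell)$. In both graphs, add $\varepsilon\beta$ to the features of $(1,\beta)$ and $(2,\beta)$. To the feature of $(m+2,\beta)$, add $\varepsilon\beta$ in $G$ and $\varepsilon(1-\beta)$ in $G'$. By (F2), $\|f(G)-f(G')\|\le C\varepsilon$.

*The graphs are distinguishable.* For small $\varepsilon$, a feature determines its group. Call a group *resolved* at round $k$ if any two of its nodes with equal $\chi_k$, in either graph, have equal bits. The groups $X_1$ and $X_2$ are resolved at round $0$. If $X_j$ and $X_{j+1}$ are resolved at round $k$, then $M_j$ is resolved at round $k+1$ and $X_{j+2}$ at round $k+2$.

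Thus $X_{m+2}$ is resolved at round $2m\le K$. Its nodes with equal bits have different features in the two graphs, so its colors in $G$ do not occur in $G'$. By (F1) and (F3), $\mathrm{TMD}(G,G')\ge\varepsilon$ for small $\varepsilon$.

*An invariant of linear message passing.* For $0\le q\le m-3$, let $\mathcal L_q$ be the linear space of pairs $(\phi,\phi')$ of real functions on the nodes of $G$ and $G'$ that satisfy the following.

1. $\phi=\phi'$ outside $M_m\cup X_{m+2}$.
2. On each of $M_m$ and $X_{m+2}$, $\phi$ is a function of bit $m+2$ alone, and $\phi'$ is the same function of the complemented bit.
3. $\phi$ is constant on $X_i$ for $q+3\le i\le m+1$ and on $M_j$ for $q+3\le j\le m-1$. On $M_{q+2}$ it depends only on bit $q+2$.
4. On $M_{q+1}$, $\phi$ is a function of bit $q+1$ plus a function of bit $q+2$.

Every coordinate of the features lies in $\mathcal L_0$, and the spaces increase with $q$.

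Summation over neighbors preserves $\mathcal L_q$. To see this, first take a node of $M_j$. Its sum has one term for each of its three bits, and the terms for bits $q+3,\dots,m+1$ are constant. This gives all the conditions on the groups $M_j$.

Next take $(i,\beta)$ with $q+3\le i\le m+1$. On each adjacent group $M_j$, the function $\phi$ is a sum of functions of single bits other than $i$. The two neighbors of $(i,\beta)$ in $M_j$ take both values of each such bit. So the sum is independent of $\beta$ and is the same for $\phi'$.

The groups $X_i$ with $i\le q+2$ are not adjacent to $M_m$, so condition 1 holds there. A node of $X_{m+2}$ receives twice the value attached to its own bit on $M_m$, which gives condition 2.

*The effect of a neuron.* Suppose that all coordinates of $h^{k-1}$ lie in $\mathcal L_q$. Applying $y\mapsto\mathrm{ReLU}(\langle a,y\rangle-b)$ at every node preserves conditions 1–3. The result therefore lies in $\mathcal L_{q+1}$ when $q<m-3$. If the activation is constant on $M_{q+1}$, condition 4 is preserved as well.

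Call a layer *frozen* if each of its neurons has constant activation on each $M_j$. Since $\Psi_k$ is linear, a frozen layer keeps the states in $\mathcal L_q$, and any other layer increases $q$ by at most one. If at most $m-3$ of the $K$ layers are not frozen, the final states lie in $\mathcal L_{m-3}$. By conditions 1 and 2 their multisets agree, and $f(G)=f(G')$.

*Most layers are frozen.* At $\varepsilon=0$, all nodes of a group have the same feature and the same number of neighbors in each group. Their states therefore coincide in every layer. By (F2), for $\varepsilon>0$ the states on each $M_j$ lie in a ball of radius $C\varepsilon$ determined by the earlier layers.

By Lemma 5.1, conditionally on the earlier layers, a layer fails to be frozen with probability at most $C\varepsilon$. Hence
$$\Pr[f(G)\ne f(G')]\le\binom K{m-2}(C\varepsilon)^{m-2}.\qquad∎$$

### C.4 Choice of Parameters

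*Proof of Corollary 4.4.* All upper bounds follow from Theorem 4.1. For the lower bounds, let $n$ be large.

For fixed $K$, use Theorem 4.2 with $j=K$ and
$$r=\lfloor\log_2n-(K-1)\log_2\log_2n\rfloor-2.$$
Then $2^{r+2}r^{K-1}\le n$ and $r^K=(1-o(1))(\log_2n)^K$.

For $K<\log_2n$, take $r=\lfloor\log_2n/\log_2\log_2n\rfloor$, so that $2rK\le n/2$. Let $j\le K$ be largest with $2^{r+2}r^{j-1}\le n/2$. If $j=K$, then $r^j=(\log_2n)^{(1-o(1))K}$. Otherwise $r^j>n/2^{r+3}=n^{1-o(1)}$. Both estimates are uniform in $K$.

For $\log_2n\le K\le n/8$, take $r=2$ and $j=\lfloor\log_2n\rfloor-4$. The size condition of Theorem 4.2 holds because $2^{j+3}+4K\le n$, and $2^j\ge n/32$.

For $K>n/8$, use Theorem 4.3 with $m=\lfloor n/16\rfloor$. This gives hard pairs of order at least $n/32$. ∎
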